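\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bY}{\bar{\mathbf{Y}}}
\newcommand{\bW}{\boldsymbol{\mathcal{W}}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bom}{\boldsymbol{\omega}}
\newcommand{\tom}{\tilde{\boldsymbol{\omega}}}
\newcommand{\blam}{\boldsymbol{\lambda}}
\newcommand{\bLam}{\boldsymbol{\Lambda}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
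\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}

\title{A Short Proof of Twist Convergence for Modular Lie Algebraic PDE Control of Flexible Manipulators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the system-level stability result of Yaqubi and Mattila for serial manipulators with any number of flexible links. Their hypotheses of ideal joints and a bounded, joint-compatible reference are retained, and classical solutions are considered. The stacked twist error then lies in the kernel of the constraint matrix, and the stacked interaction wrench lies in the range of its transpose. One differentiation therefore gives exponential convergence at the stated rate, provided the gain--inertia products are positive as quadratic forms. All three deformation components are bounded in $H^2$ on finite time intervals in terms of the end loads, with no assumed bound on the constraint forces. The same computation gives exponential convergence of the adaptive controller under two-sided persistent excitation and bounded parametric sensitivity. Two examples show that positive definite gains alone do not suffice, and that the deformation bound cannot be made uniform in time.
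\end{abstract}

\begin{IEEEkeywords}
Flexible Manipulator, PDE Control, Screw Theory, D'Alembert's Principle, Adaptive Control.
\end{IEEEkeywords}

\section{Introduction}

A flexible manipulator couples the motion of its link frames on $SE(3)$ with one partial differential equation (PDE) for each link. A stability analysis has to deal with two quantities that the controller does not command: the wrenches transmitted by the joints, and the deformation, which evolves as an internal dynamics once the frames follow their reference~\cite{DeLuca}.

Subsystem-based designs treat the joint wrenches by virtual decomposition~\cite{Zhu}. Each link receives a Lyapunov inequality containing virtual power flows, and the flows of neighbouring links are matched and cancelled. This method underlies the observer design of~\cite{Humaloja} and the geometric controller of~\cite{Hejrati}. The closest work is that of Yaqubi and Mattila~\cite{YM}, who apply it to the screw-theoretic PDE model of~\cite{Model}. Their main result, \cite[Theorem~2]{YM}, asserts exponential decay of the twist errors and boundedness of the deformation in $H^2$, and \cite[Theorem~4]{YM} is its adaptive counterpart. The proofs introduce desired interaction wrenches, establish a theorem for each subsystem, split each power residual between base and tip, and transport it across the joint.

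The present work replaces this construction by d'Alembert's principle applied to the whole chain, a device long used for constrained robots~\cite{MW}. Three contributions are made, all for classical solutions with ideal joints and a bounded, joint-compatible reference. First, the nominal twist estimate is obtained in one line from the stacked error equation. Second, the $H^2$ estimate is proved without the bound on the constraint forces assumed in~\cite{YM}. It includes the work of the end loads and the second derivative of the axial displacement, both absent from the energy balance there. Third, the adaptive loop is treated as an integrable perturbation of the nominal one, under two-sided persistent excitation (PE) and bounded parametric sensitivity.

Two phrases of \cite[Theorem~2]{YM} are taken in the sense in which its proof uses them. The number $\lambda_{\min}(\bK_i\bM_i)$ is the minimum of a quadratic form, as \cite[Eq.~(43)]{YM} requires. Boundedness of the deformation for all $t\ge0$ means boundedness on each finite interval, which is the conclusion reached there. The stronger readings, with arbitrary positive definite gains or with a bound uniform in time, are shown to be false in Section~\ref{sec:examples}.

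\section{Problem Setting and Notation}

The manipulator has $n$ links. Link $i$ has attitude $\mathbf{R}_{oi}$, body-fixed twist $\bV_i=[\bom_i^\top,\mathbf{v}_i^\top]^\top$, desired twist $\bV_{d,i}$ and twist error $\be_i=\bV_{d,i}-\bV_i$. The signals $\bV_{d,i}$ and $\dot{\bV}_{d,i}$ are bounded. Twists, errors and wrenches without a link index are stacked over the chain, and $\bM$, $\bK$ are the block-diagonal inertia and gain matrices.

A tilde denotes the cross-product matrix and a prime the derivative along the beam. The Euclidean and induced matrix norms are written $|\cdot|$, and the $L^2$ norm and inner product along a link are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. For a square matrix,
\begin{equation}
\lambda_{\min}(\mathbf{A})=\min_{|\mathbf{x}|=1}\mathbf{x}^\top\mathbf{A}\mathbf{x},
\label{eq:lmin}
\end{equation}
which is the least eigenvalue when $\mathbf{A}$ is symmetric.

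The rigid part of the relative twist across joint $i$ is $\mathbf{B}_i\bV_i-\mathbf{U}_i\bV_{i-1}$, with $\bV_0=\mathbf{0}$. The constant invertible matrix $\mathbf{B}_i$ refers a twist to the base of link $i$. The matrix $\mathbf{U}_i$ refers a twist to the tip of link $i-1$ and rotates it into frame $i$. The independent rows of $\mathbf{P}_i$ list the directions locked by the joint. Both $\mathbf{P}_i$ and $\mathbf{U}_i$ depend smoothly on the joint rotation, which ranges over a compact set. The constraint matrix $\bC$ is defined by
\begin{equation}
(\bC\bV)_i=\mathbf{P}_i(\mathbf{B}_i\bV_i-\mathbf{U}_i\bV_{i-1}).
\end{equation}
It is block triangular with surjective diagonal blocks, so it has full row rank.

An ideal joint transmits a wrench $\mathbf{P}_i^\top\blam_i$, with opposite signs on its two links. The interaction wrench of link $i$ is then
\begin{equation}
\bW_{J,i}=\mathbf{B}_i^\top\mathbf{P}_i^\top\blam_i
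-\mathbf{U}_{i+1}^\top\mathbf{P}_{i+1}^\top\blam_{i+1}
=(\bC^\top\blam)_i,
\end{equation}
where the second term is absent for $i=n$.

\begin{assumption}\label{ass:joint}
The joints are ideal and the reference is compatible with them:
\begin{equation}
\bW_J=\bC^\top\blam,\qquad \bC\be=\mathbf{0}.
\end{equation}
\end{assumption}

These are the joint hypotheses of \cite[Eqs.~(52), (55), (56)]{YM}. The second says that the actual and desired twists satisfy the same joint equation, with the same elastic term.

As in~\cite{YM}, the results are estimates along a given closed-loop solution. It is defined on $[0,t_*)$ with $t_*\le\infty$, and it is classical, meaning that the derivatives used below are continuous. Parameter estimates need only be absolutely continuous. The letter $c$ denotes constants, changing from line to line, that depend on the system and design data, the assumed bounds and the initial state, but not on $t$ or $t_*$.

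\section{Screw-Theoretic Link Model}

Link $i$ is a beam with coordinate $\xi\in[0,l_i]$, mass $\rho_iA_i$ per unit length, undeformed position $\br_{b_i}$ (affine in $\xi$) and displacement $\br_{\xi_i}(\xi,t)\in\mathbb{R}^3$. Its frame obeys \cite[Eq.~(31)]{YM}
\begin{equation}
\bM_i\dot{\bV}_i+\bH_{c,i}+\bW_{J,i}=\bW_i,
\label{eq:model}
\end{equation}
where $\bM_i$ is constant, symmetric and positive definite, and $\bW_i$ is the applied wrench.

For the elastic quantities of a single link the index is dropped and $\br=\br_{\xi_i}$. With $\bI_{v1}=\mathrm{diag}(EA,0,0)$ and $\bI_{v2}=\mathrm{diag}(0,EI_z,EI_y)$, set
\begin{equation}
\cA\br=(\bI_{v2}\br''''-\bI_{v1}\br'')/(\rho A).
\end{equation}
The term $\bH_c$ is
\begin{equation}
\bH_c=\rho A\int_0^l
\begin{bmatrix}(\br_b+\br)\times\mathbf{q}\\ \mathbf{q}\end{bmatrix}d\xi,
\label{eq:Hc}
\end{equation}
where $\mathbf{q}=\tom^2\br_b+\mathbf{R}_{oi}^\top\mathbf{g}-\cA\br$ and $\mathbf{g}$ is gravity. Since the elastic velocity is $\dot{\br}+\tom\br$~\cite{Model}, the deformation PDE reads
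\begin{equation}
\ddot{\br}+2\tom\dot{\br}+(\dot{\tom}+\tom^2)\br+\cA\br=\mathbf{f}.
\label{eq:pde}
\end{equation}
Here $\mathbf{f}=-\dot{\mathbf{v}}-(\dot{\tom}+\tom^2)\br_b-\mathbf{R}_{oi}^\top\mathbf{g}$ in \cite[Eq.~(14)]{YM}, and $\mathbf{f}=\mathbf{0}$ in the strain-rate form \cite[Eq.~(15)]{YM}. The proofs cover both.

The force and bending moment at an end are
\begin{equation}
\mathbf{F}=\bI_{v2}\br'''-\bI_{v1}\br',\qquad
\mathbf{m}=-\bI_{v2}\br''.
\label{eq:bc}
\end{equation}
The force is called a \emph{reaction} if $\br$ is held at zero at that end, and the moment is a reaction if the transverse slopes are held at zero there. All other end forces and moments are \emph{loads}. With the loads of link $i$ collected in a vector $\mathbf{L}_i$, define
\begin{equation}
N_i(t)=1+\max_{0\le\tau\le t}\big(|\mathbf{L}_i(\tau)|+|\dot{\mathbf{L}}_i(\tau)|\big).
\end{equation}
For the clamped--free links simulated in~\cite{YM}, $N_i\equiv1$.

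\section{Nominal controller for the flexible chain}

\subsection{Control law and error dynamics}

The control law of~\cite{YM}, with symmetric gains $\bK_i\succ0$, is
\begin{equation}
\bW_i=\bM_i\dot{\bV}_{d,i}+\bH_{c,i}+\bK_i\bM_i\be_i.
\label{eq:control}
\end{equation}
Substitution in (\ref{eq:model}) and stacking give
\begin{equation}
\bM\dot{\be}=-\bK\bM\be+\bC^\top\blam+\bd,
\label{eq:error}
\end{equation}
with $\bd=\mathbf{0}$. The term $\bd$ is kept for use in Section~\ref{sec:adaptive}. The gains are required to satisfy, in the sense of (\ref{eq:lmin}),
\begin{equation}
\alpha=\min_i\frac{2\lambda_{\min}(\bK_i\bM_i)}{\lambda_{\max}(\bM_i)}>0.
\label{eq:alpha}
\end{equation}
This holds, for example, whenever each $\bK_i$ commutes with $\bM_i$.

\subsection{System-level estimate for nominal controller}

\begin{theorem}\label{thm:nominal}
Let Assumption~\ref{ass:joint} and (\ref{eq:alpha}) hold. Under the control law (\ref{eq:control}), the function $\cV=\sum_i\be_i^\top\bM_i\be_i$ satisfies
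\begin{equation}
\cV(t)\le\cV(0)e^{-\alpha t},
\label{eq:decay}
\end{equation}
so every twist error decays exponentially at rate $\alpha/2$. Moreover,
\begin{equation}
\|\br_{\xi_i}(\cdot,t)\|_{H^2}\le c\,e^{ct}N_i(t),\qquad i=1,\dots,n.
\label{eq:H2}
\end{equation}
\end{theorem}

\begin{proof}
Since $\be^\top\bC^\top\blam=(\bC\be)^\top\blam=0$, equation (\ref{eq:error}) gives
\begin{equation}
\dot{\cV}=-2\be^\top\bK\bM\be+2\be^\top\bd\le-\alpha\cV+2\be^\top\bd.
\label{eq:key}
\end{equation}
With $\bd=\mathbf{0}$ this yields (\ref{eq:decay}), and $|\be_i|^2\le\cV/\lambda_{\min}(\bM_i)$. In particular $\be$ is bounded, so Lemma~\ref{lem:elastic} below gives (\ref{eq:H2}).
\end{proof}

\subsection{Bound on elastic deformation}

\begin{lemma}\label{lem:elastic}
Under Assumption~\ref{ass:joint}, if $|\be|+|\bd|\le c$ in (\ref{eq:error}), then (\ref{eq:H2}) holds.
\end{lemma}

\begin{proof}
\textit{Frame accelerations.}
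The twist $\bV=\bV_d-\be$ is bounded, and hence so is $\dot{\bC}$. Inserting (\ref{eq:error}) in $\bC\dot{\be}=-\dot{\bC}\be$ gives
\[
\bC\bM^{-1}\bC^\top\blam=\bC\bM^{-1}(\bK\bM\be-\bd)-\dot{\bC}\be.
\]
The matrix on the left has a bounded inverse, by full rank and compactness. Thus $\blam$, $\dot{\be}$ and $\dot{\bV}$ are bounded, and so are $\bom$, $\dot{\bom}$, $\mathbf{f}$ and $\mathbf{f}'$ in (\ref{eq:pde}).

\textit{Energy.}
Fix a link and a time $t_1$, put $N=N_i(t_1)$, and work on $[0,t_1]$. The norm
\[
\|\bphi\|_*^2=\|\bphi\|^2+
\frac{\langle\bphi',\bI_{v1}\bphi'\rangle+\langle\bphi'',\bI_{v2}\bphi''\rangle}{\rho A}
\]
is equivalent to that of $H^1\times H^2\times H^2$. Let
$\ell(\bphi)=[\mathbf{F}^\top\bphi+\mathbf{m}^\top\bphi']_0^l/(\rho A)$,
with the reactions omitted because they do no work. As $\mathbf{m}$ has no axial component, $|\ell(\bphi)|+|\dot\ell(\bphi)|\le cN\|\bphi\|_*$. Therefore, for a large constant $c_0$,
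\begin{equation}
\begin{aligned}
\cE&=\|\dot{\br}\|^2+\|\br\|_*^2+2\ell(\br)+c_0N^2\\
&\ge\|\dot{\br}\|^2+\tfrac12\|\br\|_*^2+N^2.
\end{aligned}
\end{equation}
Integration by parts, (\ref{eq:pde}) and skew-symmetry of $\tom$ give
\begin{equation}
\begin{aligned}
\dot{\cE}&=2\langle\ddot{\br}+\cA\br+\br,\dot{\br}\rangle+2\dot\ell(\br)\\
&=2\langle\mathbf{f}+\br-(\dot{\tom}+\tom^2)\br,\dot{\br}\rangle+2\dot\ell(\br)
\le c\,\cE.
\end{aligned}
\label{eq:Edot}
\end{equation}

\textit{Axial component.}
Only $u''$ remains to be bounded, where $u=(\br)_x$. The function $k=(\tom\br)_x$ involves just the transverse displacements, so $\|k\|_{H^2}^2\le c\,\cE$. With $p=\dot u+2k$ and $\gamma^2=E/\rho$, the axial row of (\ref{eq:pde}) is
\begin{equation}
\dot p=\gamma^2u''+h,\qquad h=(\mathbf{f}+\dot{\tom}\br-\tom^2\br)_x,
\label{eq:axial}
\end{equation}
and $\|h\|_{H^1}^2\le c\,\cE$. Hence $w_\pm=p'\pm\gamma u''$ satisfy
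\begin{equation}
\dot w_\pm=\pm\gamma w_\pm'+h'\mp2\gamma k''.
\label{eq:transport}
\end{equation}
At an end where the force is a load, $p'=2k'-\dot F_x/(EA)$ by (\ref{eq:bc}). At an end where it is a reaction, $p\equiv0$, so $\gamma^2u''=-h$. In either case one of $w_+\pm w_-$ has square at most $c\,\cE$, and therefore
\begin{equation}
w_\pm^2\le2w_\mp^2+c\,\cE\quad\text{at }\xi=0,l.
\label{eq:ends}
\end{equation}
The two waves are now weighted in the manner of~\cite{Coron}:
\[
\cG=\int_0^l\big[(2l-\xi)w_+^2+(l+\xi)w_-^2\big]d\xi.
\]
By (\ref{eq:transport}), integration by parts and (\ref{eq:ends}),
\begin{align*}
\dot{\cG}&\le\gamma l\,(w_+^2-2w_-^2)\big|_{\xi=l}
+\gamma l\,(w_-^2-2w_+^2)\big|_{\xi=0}\\
&\quad+c(\cE+\cG)\;\le\;c(\cE+\cG).
\end{align*}
Adding (\ref{eq:Edot}) and integrating gives $(\cE+\cG)(t_1)\le ce^{ct_1}N^2$. Since $2\gamma u''=w_+-w_-$, one has $\|\br\|_{H^2}^2\le c(\cE+\cG)$, and (\ref{eq:H2}) follows.
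\end{proof}

\begin{remark}
The first step proves that the constraint wrenches are bounded, so \cite[Assumption~1]{YM} is not needed. The first two steps already give finiteness of the elastic energy, where the estimates of~\cite{YM} stop. The third is required because that energy controls the axial displacement only in $H^1$.
\end{remark}

\section{Adaptive version of nominal controller}\label{sec:adaptive}

\subsection{Control and adaptation laws}

Let $\mathbf{s}_i$ be the constant parameter vector of link $i$, let $\hat{\mathbf{s}}_i$ be its estimate, and put $\be_{s_i}=\mathbf{s}_i-\hat{\mathbf{s}}_i$. Both $\mathbf{s}_i$ and $\hat{\mathbf{s}}_i(0)$ lie in a known box. The adaptive scheme of~\cite{YM} is
\begin{align}
\bW_i&=\hat{\bM}_i\dot{\bV}_{d,i}+\hat{\bH}_{c,i}+\bK_i\hat{\bM}_i\be_i,
\label{eq:acontrol}\\
\dot{\hat{\mathbf{s}}}_i&=\mathcal{P}\big(\bLam_i\bY_i^\top\bY_i\be_{s_i}\big).
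\label{eq:update}
\end{align}
Hats denote evaluation at $\hat{\mathbf{s}}_i$. The matrix $\bY_i(t)$ is the regressor, $\bY_i\be_{s_i}$ is the prediction residual, and $\bLam_i\succ0$ is diagonal. The projection $\mathcal{P}$ sets a component to zero if it would drive the estimate out of the box, and leaves it unchanged otherwise.

\begin{assumption}\label{ass:adaptive}
There are $T,\delta,\Delta>0$ such that, along the solution and for every $i$,
\begin{gather}
|\bM_i-\hat{\bM}_i|+|\bH_{c,i}-\hat{\bH}_{c,i}|\le c|\be_{s_i}|,
\label{eq:sens}\\
\delta\bI\preceq\int_t^{t+T}\bY_i^\top\bY_i\,d\tau\preceq\Delta\bI.
\label{eq:PE}
\end{gather}
\end{assumption}

The bound (\ref{eq:sens}) is also used in~\cite{YM}. It restricts the solution, since $\bH_{c,i}$ depends on the deformation. Of the two inequalities in (\ref{eq:PE}), only the lower is displayed in~\cite{YM}; see Remark~\ref{rem:PE}.

\subsection{System-level estimate for adaptive controller}

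\begin{theorem}\label{thm:adaptive}
Let Assumptions~\ref{ass:joint} and~\ref{ass:adaptive} and (\ref{eq:alpha}) hold. Set
\[
\beta=\min_i\frac{2\delta\,\lambda_{\min}(\bLam_i)}{T(1+\Delta\operatorname{tr}\bLam_i)^2},
\]
and fix $\mu\in(0,\alpha]$ with $\mu<\beta$. Under (\ref{eq:acontrol})--(\ref{eq:update}), the function $\cV^a=\cV+\sum_i\be_{s_i}^\top\bLam_i^{-1}\be_{s_i}$ satisfies
\begin{equation}
\dot{\cV}^a\le-\mu\cV^a+c|\be_s|\ \text{ a.e.},\qquad
\cV^a(t)\le ce^{-\mu t}.
\label{eq:adecay}
\end{equation}
In particular, with $c_Q=c\sup_t|\be_s|<\infty$,
\begin{equation}
\cV^a(t)\le\cV^a(0)e^{-\mu t}+\frac{c_Q}{\mu}(1-e^{-\mu t}).
\label{eq:ultimate}
\end{equation}
The deformation bound (\ref{eq:H2}) also holds.
\end{theorem}

\begin{proof}
\textit{Parameter error.}
This step is the classical window argument for gradient estimators~\cite{Sondhi,Anderson}. Fix $i$ and put $\bth=\bLam_i^{-1/2}\be_{s_i}$ and $\bPhi=\bY_i\bLam_i^{1/2}$. Without projection, $\dot{\bth}=-\bPhi^\top\bPhi\bth$. The projection deletes only components that point away from the true parameter, so
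\begin{equation}
\tfrac{d}{dt}|\bth|^2\le-2|\bPhi\bth|^2,\qquad
|\dot{\bth}|\le|\bPhi|\,|\bPhi\bth|.
\label{eq:theta}
\end{equation}
On a window $[t,t+T]$, let $J^2=\int|\bPhi\bth|^2d\tau$, and note that $\int|\bPhi|^2d\tau\le b:=\Delta\operatorname{tr}\bLam_i$. The Cauchy--Schwarz inequality gives $|\bth(\tau)-\bth(t)|\le\sqrt b\,J$ there. By (\ref{eq:PE}) and the triangle inequality,
\[
\delta\lambda_{\min}(\bLam_i)|\bth(t)|^2
\le\int_t^{t+T}\!|\bPhi(\tau)\bth(t)|^2d\tau\le(1+b)^2J^2.
\]
Thus $|\bth(t+T)|^2\le|\bth(t)|^2-2J^2\le e^{-\beta T}|\bth(t)|^2$. Since $|\bth|$ is nonincreasing, $|\be_s|\le ce^{-\beta t/2}$.

\textit{Twist error.}
Under (\ref{eq:acontrol}), equation (\ref{eq:error}) holds with
\[
\bd=(\bM-\hat{\bM})\dot{\bV}_d+\bH_c-\hat{\bH}_c+\bK(\bM-\hat{\bM})\be.
\]
Put $x=\sqrt{\cV}$. By (\ref{eq:sens}), $|\bd|\le c|\be_s|(1+x)$, so (\ref{eq:key}) gives, almost everywhere,
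\[
\dot x\le-\tfrac{\alpha}{2}x+c|\be_s|(1+x).
\]
The derivative of $\log(1+x)$ is at most $c|\be_s|$, which is integrable. Hence $x$ and $\bd$ are bounded, and Lemma~\ref{lem:elastic} applies. It also follows that $\dot x\le-\frac{\mu}{2}x+ce^{-\beta t/2}$, whence $x\le ce^{-\mu t/2}$. This proves the second inequality in (\ref{eq:adecay}).

Finally, (\ref{eq:key}) and (\ref{eq:theta}) give $\dot{\cV}^a\le-\mu\cV+c|\be_s|$, while $\cV^a-\cV\le c|\be_s|$. This proves the first inequality, and integration gives (\ref{eq:ultimate}).
\end{proof}

\begin{remark}\label{rem:PE}
Inequality (\ref{eq:ultimate}) is the conclusion of \cite[Theorem~4]{YM} with different constants, and (\ref{eq:adecay}) removes its residual set. The excitation rate used there contains the factor $\lambda_{\min}(\bY_i^\top\bY_i)$, which is zero for the $9\times28$ regressor of~\cite{YM}. If a reduced regressor satisfies $\bY_i^\top\bY_i\succeq\delta_0\bI\succ0$ at all times, then (\ref{eq:theta}) gives the theorem directly with $\beta=2\delta_0\min_i\lambda_{\min}(\bLam_i)$, and (\ref{eq:PE}) is not needed. In general, the lower PE bound alone does not make a gradient estimator converge \cite[Remark~1.2]{Chitour}.
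\end{remark}

\section{Examples and discussion}\label{sec:examples}

Two examples show that the stronger readings mentioned in the Introduction fail. Each has a single link, with its frame at the base joint and its centre line along the $x$-axis.

\subsection*{Positive definite gains are not sufficient}

Let the joint be revolute about $z$. Then $\be=(0,0,\varepsilon,0,0,0)^\top$, and the third row of (\ref{eq:error}) is
\[
M_{33}\dot\varepsilon=-(\bK\bM)_{33}\,\varepsilon.
\]
Let $\bK$ be the identity, except that $K_{35}=K_{53}=-\kappa$ and $K_{55}=1+\kappa^2$. Then $\bK\succ0$, so all eigenvalues of $\bK\bM$ are positive. However, $(\bK\bM)_{33}=M_{33}-\kappa M_{53}$, where $M_{53}=\rho Al^2/2>0$ by \cite[Eq.~(7)]{YM}. For $\kappa>M_{33}/M_{53}$, every nonzero twist error grows exponentially. The minimum (\ref{eq:lmin}) therefore cannot be replaced by the least eigenvalue in (\ref{eq:alpha}).

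\subsection*{The deformation can grow exponentially}

The mechanism is the classical instability of a shaft with unequal bending stiffnesses~\cite{Smith}. Let the joint be revolute about $x$, and take $\br_b=(\xi,0,0)^\top$, $\mathbf{g}=\mathbf{0}$, $I_z<I_y$ and
\[
\bV=\bV_d=(\Omega,0,0,0,0,0)^\top
\]
with $\Omega$ constant. Then $\be=\mathbf{0}$, and $\mathbf{f}=\mathbf{0}$ in both forms of (\ref{eq:pde}). Choose $\kappa>0$ with $\tan\kappa l=\tanh\kappa l$. The pinned--free mode
\[
\psi(\xi)=\frac{\sin\kappa\xi}{\sin\kappa l}+\frac{\sinh\kappa\xi}{\sinh\kappa l}
\]
satisfies $\psi''''=\kappa^4\psi$ and $\psi(0)=\psi''(0)=\psi''(l)=\psi'''(l)=0$. Put $\sigma_1=EI_z\kappa^4/(\rho A)$ and $\sigma_2=EI_y\kappa^4/(\rho A)$, and let $\sigma_1<\Omega^2<\sigma_2$. The field $\br=e^{st}\psi(\xi)(0,Y,Z)^\top$ solves (\ref{eq:pde}) if
\[
\begin{bmatrix}
s^2+\sigma_1-\Omega^2&-2\Omega s\\
2\Omega s&s^2+\sigma_2-\Omega^2
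\end{bmatrix}
\begin{bmatrix}Y\\Z\end{bmatrix}=\mathbf{0}.
\]
The determinant is negative at $s=0$ and positive for large $s$. A real nonzero solution therefore exists for some $s>0$.

It remains to check that the control wrench $\bW=\bH_c$ agrees with the boundary conditions. By (\ref{eq:Hc}), its force is $\bI_{v2}\br'''(0)$, which is the base force in (\ref{eq:bc}). Its moment is purely axial, because $\int_0^l\xi\psi''''d\xi=0$ and both $\br$ and $\cA\br$ are transverse. It is thus a motor torque about the joint axis and produces no bending moment. All the equations hold with $\blam=\mathbf{0}$ and $N_1\equiv1$. Tracking is exact, yet $\|\br\|_{H^2}$ grows like $e^{st}$. The exponential factor in (\ref{eq:H2}) cannot be removed.

\section{Conclusion}

For ideal joints, a compatible reference and gains satisfying (\ref{eq:alpha}), the twist convergence of~\cite{YM} follows from the single inequality (\ref{eq:key}). Under Assumption~\ref{ass:adaptive}, the same inequality covers the adaptive controller. In both cases the deformation obeys an $H^2$ bound in terms of the end loads, with a factor exponential in time that is unavoidable in general.

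Several questions lie outside these estimates. Existence of closed-loop solutions, realization of the commanded wrenches by the actuators, and the compatibility $\bC\be=\mathbf{0}$ for a particular reference generator are taken as given. A deformation bound uniform in time would require further hypotheses on the links or on the reference motion.

\begin{thebibliography}{99}

\bibitem{DeLuca}
A.~De~Luca and B.~Siciliano, ``Trajectory control of a non-linear one-link flexible arm,'' \emph{Int. J. Control}, vol.~50, no.~5, pp.~1699--1715, 1989.

\bibitem{Zhu}
W.-H.~Zhu, \emph{Virtual Decomposition Control: Toward Hyper Degrees of Freedom Robots}. Springer, 2010.

\bibitem{Humaloja}
J.-P.~Humaloja, J.~Koivum\"aki, L.~Paunonen, and J.~Mattila, ``Decentralized observer design for virtual decomposition control,'' arXiv:2002.01292, 2020.

\bibitem{Hejrati}
M.~Hejrati, A.~H.~Barjini, G.~Alcan, and J.~Mattila, ``Adaptive modular geometric control of robotic manipulators,'' arXiv:2603.03965, 2026.

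\bibitem{YM}
S.~Yaqubi and J.~Mattila, ``Modular Lie algebraic PDE control of multibody flexible manipulators,'' arXiv:2605.06709, 2026.

\bibitem{Model}
S.~Yaqubi, A.~Kitzinger, A.~M\"uller, H.~Gattringer, and J.~Mattila, ``Screw-theoretic PDE-based synthesis for unified representation of multibody flexible manipulator dynamics,'' arXiv:2601.16242, 2026.

\bibitem{MW}
N.~H.~McClamroch and D.~Wang, ``Feedback stabilization and tracking of constrained robots,'' \emph{IEEE Trans. Autom. Control}, vol.~33, no.~5, pp.~419--426, 1988.

\bibitem{Coron}
J.-M.~Coron, B.~d'Andr\'ea-Novel, and G.~Bastin, ``A strict Lyapunov function for boundary control of hyperbolic systems of conservation laws,'' \emph{IEEE Trans. Autom. Control}, vol.~52, no.~1, pp.~2--11, 2007.

\bibitem{Sondhi}
M.~M.~Sondhi and D.~Mitra, ``New results on the performance of a well-known class of adaptive filters,'' \emph{Proc. IEEE}, vol.~64, no.~11, pp.~1583--1597, 1976.

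\bibitem{Anderson}
B.~D.~O.~Anderson, ``Exponential stability of linear equations arising in adaptive identification,'' \emph{IEEE Trans. Autom. Control}, vol.~22, no.~1, pp.~83--88, 1977.

\bibitem{Chitour}
Y.~Chitour, P.~Mason, and D.~Prandi, ``Worst exponential decay rate for degenerate gradient flows subject to persistent excitation,'' arXiv:2006.02935, 2020.

\bibitem{Smith}
D.~M.~Smith, ``The motion of a rotor carried by a flexible shaft in flexible bearings,'' \emph{Proc. R. Soc. Lond. A}, vol.~142, pp.~92--118, 1933.

\end{thebibliography}

\end{document}
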